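# What Does Spectral-Norm Debiasing Learn? An Exact Analysis of ReSN

Claude

*Autonomous unpublished manuscript*

## Abstract

ReSN (Lin et al., WSDM 2025) counters popularity bias by penalizing a fast estimate of the largest singular value of a recommender's score matrix. The estimate depends on the model being trained, so the model can adapt to it. We determine what ReSN learns under squared loss, for every data matrix and every embedding dimension $d\ge2$. There are two main findings. 1) The nonconvex objective is solved exactly by a semidefinite program. It can have spurious local minima, but on nondegenerate data one sign detects them and one reflection escapes them. 2) When the principal spectrum memorizes popularity, ReSN shrinks it only until the regularization strength reaches a threshold set by the inequality of user activity. Past the threshold, ReSN centers the principal component instead: heavy users are pushed toward popular items and light users away from them.

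We also show that under ranking losses such as BPR, ReSN reduces to a penalty on mean item scores. Changing one precomputed vector moves the threshold, at no extra cost per training step.

## 1 Introduction

Recommendation models trained on long-tailed data tend to over-recommend popular items. Lin et al. [1] traced this to the principal singular component of the score matrix, and proposed ReSN to restrain it. For speed, ReSN replaces the spectral norm by one step of power iteration, started from the all-ones vector over users.

This raises a question: **what does a model become when it is trained against that estimate?** Existing analyses leave it open for two reasons. 1) Spectral studies of popularity bias [1–4] explain how the bias arises, and do not characterize the minimizers of ReSN. 2) As we show, ReSN is a maximization of different quadratic forms over mutually orthogonal subspaces. The known exactness guarantee for the standard relaxation of such problems requires the forms to commute or nearly commute [6, 7], and ours need not.

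We answer the question through two insights.

**1) Hidden Convexity.** *The relaxation is always exact for ReSN.* The proof splits an indefinite matrix along an oblique projection. This turns global optimality into a statement about a matrix with at most one positive eigenvalue.

**2) Saturation Effect.** *ReSN cannot remove the part of the principal component that varies across users.* Let $\theta$ be the angle between the principal user vector and the all-ones vector. Up to explicit error terms, ReSN with strength $\beta$ retains the fraction
$$\max\{1/(1+\beta),\ \sin^2\theta\}$$
of the principal component. At $\beta=\cot^2\theta$ the model stops shrinking this component and starts hiding it from the estimate.

Our contributions are:

- Solving ReSN at every rank, with a necessary and sufficient test for a local minimum to be global.
- Proving the saturation effect without distributional assumptions, for exact and approximate minimizers, and showing that it can reverse most users' recommendations.
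- Identifying the effective penalty under ranking losses, and giving a repair for squared loss.

## 2 Preliminaries

**Task Formulation.** Let $Y\in\mathbb R^{n\times m}$ be a nonzero user–item matrix, typically binary, with item popularity $r=Y^\top\mathbf 1$. Its SVD is $Y=\sum_k\sigma_kp_kq_k^\top$, with $\sigma_1\ge\sigma_2\ge\cdots$. A model of dimension $2\le d\le m$ has score matrix $M=UV^\top$, where $U\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{m\times d}$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

**Objective Function.** Fix a unit vector $e\in\mathbb R^n$, the *probe*. ReSN uses $e=\mathbf 1/\sqrt n$, but our theorems hold for any probe. For $\beta>0$ the objective is
$$F(M)=\|Y-M\|_F^2+\beta R(M),\qquad R(M)=\frac{\|MM^\top e\|^2}{\|M^\top e\|^2}.$$
This combines the regularizer of [1] with the squared loss used in its theoretical analysis.

Call $M$ *feasible* if $\operatorname{rank}M\le d$ and $M^\top e\ne0$, and let $F^*$ be the infimum over feasible matrices. A *solution* is a limit of feasible matrices whose objective values tend to $F^*$. For $\gamma>0$, a *$\gamma$-solution* is a feasible $M$ with $F(M)\le F^*+\gamma\sigma_1^2$. A $0$-solution means a solution.

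**Centered Data.** Put
$$\kappa=1+\beta,\quad J=I-ee^\top,\quad C=JY,\quad b=Y^\top e,\quad S=C^\top C=Y^\top Y-bb^\top .$$
For the standard probe, $b=r/\sqrt n$, and $C$ is $Y$ with each item's mean subtracted. Let $\lambda_d$ be the $d$-th largest eigenvalue of $S$, and let $v$ be the orthogonal projection of $b$ onto its eigenspace. The data are *nondegenerate* if $v\neq0$.

**Flags.** A *flag* is a triple $P=(P_1,P_2,P_3)$ of orthogonal projectors of ranks $1$, $d-1$ and $m-d$ that sum to $I$. We write $P_1=xx^\top$ and define
$$M(P)=\tfrac1\kappa YP_1+CP_2 .$$
This model shrinks the data in one direction, centers them in $d-1$ directions, and discards the rest.

## 3 Understanding ReSN

This section addresses three questions:

1. Which models minimize the ReSN objective?
2. How much of the principal spectrum do they retain?
3. What is penalized under a ranking loss?

### 3.1 Hidden Convexity

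Consider the semidefinite program
$$\begin{aligned}G^*=\max\ \ &G(X)=\tfrac1\kappa\langle Y^\top Y,X_1\rangle+\langle S,X_2\rangle\\ \text{subject to}\ \ &X_1,X_2,X_3\succeq0,\quad X_1+X_2+X_3=I,\\ &\operatorname{tr}X_1=1,\quad\operatorname{tr}X_2=d-1.\end{aligned}\tag{1}$$
It is the relaxation of Gilman, Burer and Balzano [7], with $d-1$ identical blocks merged.

**Theorem 1 (Exact Solution).** *For all $Y$, $d$ and $\beta$:*

*(a) The maximum in (1) is attained at a flag, and $F^*=\|Y\|_F^2-G^*$. The solutions are exactly the matrices $M(P)$ with $P$ an optimal flag.*

*(b) If $v\ne0$, every solution is feasible, and all optimizers of (1) have the same rank-one $X_1$. If also $\lambda_d$ is simple, the optimizer and the solution are unique.*

*(c) If $d>\operatorname{rank}C$, the solutions are $C+(Y/\kappa-C)xx^\top$, where $x$ is a top unit eigenvector of $bb^\top-\beta S$.*

The proof is in Appendix A.1. Unregularized matrix factorization has no spurious local minima [10]. ReSN can have them (Section 5), but they are easy to recognize.

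**Theorem 2 (Sign Test).** *Suppose $v\ne0$ and $d\le\operatorname{rank}C$. Let $(U,V)$ be a local minimizer of $F(UV^\top)$, let $g=VU^\top e$, and put*
$$\chi=(b^\top g)(v^\top g).$$
*Then $\chi\ne0$, and $(U,V)$ is a global minimizer if and only if $\chi>0$. If $\chi<0$, replacing $V$ by $(I-2vv^\top/\|v\|^2)V$ and refitting $U$ strictly lowers the objective.*

The proof is in Appendix A.2. The vector $g$ is the model's predicted popularity. So a local minimum is spurious only when predicted and true popularity are oppositely oriented along the $d$-th principal axis of the centered data, relative to their overall orientation.

### 3.2 Saturation Effect

Choose signs so that $\cos\theta=p_1^\top e\ge0$, and let $b_\perp=b-(b^\top q_1)q_1$. Define
$$\tau(M)=\frac{p_1^\top Mq_1}{\sigma_1},\qquad \beta^*=\cot^2\theta,\qquad \varepsilon=\frac{\cos\theta\,\|b_\perp\|}{\sigma_1}.$$
Here $\tau(M)$ is the fraction of the principal component that $M$ retains. For the standard probe and binary data,
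$$\beta^*=\frac{\operatorname{mean}(p_1)^2}{\operatorname{var}(p_1)},\qquad \varepsilon=\cos^2\theta\,\tan\angle(r,q_1).$$
The vector $p_1=Yq_1/\sigma_1$ is a weighted count of each user's interactions, so unequal activity lowers $\beta^*$. The quantity $\varepsilon$ is small whenever the memorization effect of [1] holds.

Since $b_\perp=Y^\top(e-\cos\theta\,p_1)$ and $S\preceq Y^\top Y$, we always have
$$\varepsilon\le\frac{\sigma_2}{2\sigma_1},\qquad \lambda_d\le\sigma_d^2\le\frac{\|Y\|_F^2}{d}.\tag{2}$$

**Theorem 3 (Saturation Effect).** *Let $M$ be a $\gamma$-solution, where $\gamma\ge0$. Put*
$$h=\max\{1/\kappa,\sin^2\theta\},\qquad \Delta=|1/\kappa-\sin^2\theta|,\qquad \eta=\lambda_d/\sigma_1^2+3\sqrt\gamma .$$

*(a) The retained fraction satisfies*
$$h-\eta-\sqrt\gamma\ \le\ \tau(M)\ \le\ h+\varepsilon/2+\sqrt\gamma .$$

*(b) Suppose $\beta\ne\beta^*$. Let $M^\circ=Y/\kappa$ if $\beta<\beta^*$, and $M^\circ=C$ if $\beta>\beta^*$. With $\delta=\sqrt2\,\big(\varepsilon/\Delta+\sqrt{\eta/\Delta}\big)+\sqrt\gamma$,*
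$$\|(M-M^\circ)q_1\|\le\delta\sigma_1,\qquad \|M-M^\circ\|_2\le\delta\sigma_1+2\sigma_2 .$$

The proof is in Appendix A.3. Intuitively, shrinking the principal component costs $\sigma_1^2\beta/\kappa$, while making it orthogonal to the probe costs $\sigma_1^2\cos^2\theta$. The model takes the cheaper option. Three consequences follow.

**The spectral norm has a floor.** For every $\beta$, solutions satisfy
$$\|M\|_2\ge\sigma_1\sin^2\theta-\lambda_d/\sigma_1 .$$
Meanwhile $R(M)=\|Yx\|^2/\kappa^2\le\sigma_1^2/\kappa^2$ at feasible solutions. Whenever the floor is positive, training can therefore make the estimate wrong by an arbitrarily large factor. An exact spectral penalty would force $\|M\|_2\le\|Y\|_F/\sqrt\beta$.

**More regularization can increase the spectral norm.** In the limit $\sigma_2/\sigma_1\to0$, the ratio $\|M\|_2/\sigma_1$ falls to $\sin^2\theta$ as $\beta$ rises to $\beta^*$. It then jumps up to $\sin\theta$ and stays there.

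**Users are polarized.** Above the threshold, the vector $Mq_1$ of user loadings on the popularity direction is within $\delta\sigma_1$ of $\sigma_1(p_1-\operatorname{mean}(p_1)\mathbf 1)$. The entries of this vector are negative for all users of below-average activity.

### 3.3 Ranking Losses

BPR is unchanged when a constant is added to all of one user's scores. ReSN can exploit this freedom. Let $o=\mathbf 1/\sqrt m\in\mathbb R^m$ and
$$\Omega(M)=\|(I-oo^\top)M^\top e\|^2 .$$
For the standard probe, $\Omega$ is $nm$ times the variance of the mean item scores.

**Theorem 4 (Reduction to Item Means).** *For every $M$, we have $\inf_aR(M+ao^\top)=\Omega(M)$, where the infimum is over those $a$ for which $R$ is defined. Hence every loss $L$ invariant under these shifts satisfies*
$$\inf_{\operatorname{rank}\le d}(L+\beta\Omega)\ \le\ \inf_{\text{feasible}}(L+\beta R)\ \le\ \inf_{\operatorname{rank}\le d-1}(L+\beta\Omega).$$

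The proof is in Appendix A.4. At the price of one embedding dimension, the model escapes every part of the penalty except the item means.

## 4 Proposed Method

### 4.1 ReSN with a Data-Aligned Probe

Saturation comes from the angle between the probe and $p_1$. We therefore propose the probe $e_k\propto(YY^\top)^k\mathbf 1$, computed once before training. For $k=1$, this replaces $\mathbf 1$ by $Yr$.

**Proposition 1.** *Suppose $\sigma_1>\sigma_2$ and $p_1^\top\mathbf 1\ne0$. The probe $e_k$ multiplies $\beta^*$ by at least $(\sigma_1/\sigma_2)^{4k}$. If also $\sigma_d>\sigma_{d+1}$, the limiting probe $p_1$ gives, for every $\beta$, the unique solution*
$$\frac{\sigma_1}{1+\beta}\,p_1q_1^\top+\sum_{j=2}^d\sigma_jp_jq_j^\top .$$

*Proof.* Each multiplication by $YY^\top$ multiplies $\tan\theta$ by at most $\sigma_2^2/\sigma_1^2$. For $e=p_1$ we have $S=\sum_{j\ge2}\sigma_j^2q_jq_j^\top$. The two terms of $G$ are then separately and uniquely maximized by $P_1=q_1q_1^\top$ and $P_2=\sum_{j=2}^dq_jq_j^\top$. Apply Theorem 1(a). ∎

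### 4.2 Discussions

**Efficiency.** The probe requires $2k$ sparse matrix–vector products in total. The regularizer still costs $O((n+m)d)$ per step.

**Selectivity.** The limiting solution rescales the principal component and leaves the other retained components unchanged. This is the behavior that motivated ReSN in [1].

## 5 Case Studies

We use two explicit binary examples, both with the standard probe, to answer:

**RQ1:** Do spurious local minima occur?

**RQ2:** Does saturation change the recommendation lists?

Both answers are proved in Appendix A.5.

### 5.1 Spurious Minima (RQ1)

**Proposition 2.** *For $m=3$, $d=2$ and $\beta=1$, some binary $Y$ satisfies the hypotheses of Theorem 2 and admits a local minimizer that is not global.*

### 5.2 Recommendation Lists (RQ2)

Let $n=m$ be a multiple of 5, and draw $Y_{ui}\sim\operatorname{Bernoulli}(a_u\pi_i)$ independently. One fifth of the users are heavy ($a_u=1$) and the rest are light ($a_u=1/6$). One fifth of the items are popular ($\pi_i=1/2$) and the rest are niche ($\pi_i=1/32$). Popular items thus receive 80% of the expected interactions. Each user is shown their $m/5$ highest-scoring items from the full catalog.

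**Proposition 3.** *Fix $\beta\ne1$ and let $2\le d=o(n)$. With probability tending to one, every solution gives popular items the following shares of recommendation slots, up to $O(d/n)$.*

| | Heavy users | Light users | All users |
|---|---|---|---|
| $\beta<1$ | 100% | 100% | 100% |
| $\beta>1$ | 100% | 0% | 20% |

For $\beta>1$, popular items receive their catalog share, so the aggregate exposure looks perfectly fair. Yet heavy users' lists are as concentrated as before. The other 80% of users receive almost exclusively the items that they are 16 times less likely to choose.

## 6 Related Work

**Analyses of Popularity Bias.** Lyubinin [2] extends the alignment bounds of [1] to general degree distributions and top-$k$ subspaces. Cheng [3] identifies a rank-one popularity component in softmax scores, and Medepalli [4] studies the collapse of user embeddings under feedback. Favier et al. [5] show that unequal user activity creates association in item similarities. Our threshold shows that it also limits a debiasing method.

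**Regularization and Centering.** Spectral-norm regularization by power iteration is due to Yoshida and Miyato [11]. Li et al. [12] analyze nuclear-norm and Tikhonov regularizers for linear recommenders. Cadima and Jolliffe [13] compare centered and uncentered PCA, the two regimes between which ReSN switches.

**Optimization over Orthogonal Subspaces.** Sums of heterogeneous quadratic forms were studied by Bolla et al. [6]. Wang et al. [8] analyze the landscape arising in heteroscedastic PCA. Tang et al. [9] obtain exact relaxations from a spectral gap in the linear term, which our objective lacks. Our reflection has a classical analogue in the trust-region problem [14], whose "hard case" corresponds to $v=0$.

The closest work technically is [7]. It introduces the relaxation, gives a sufficient optimality certificate as a system of matrix inequalities, proves exactness near commuting instances, and shows that exactness fails in general. Our result differs in two ways. 1) We prove exactness for the whole family $((S+bb^\top)/\kappa,S,\dots,S)$, with no commutator or gap condition. 2) We construct the certificate explicitly, which reduces it to one necessary and sufficient sign.

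## 7 Conclusion

Under squared loss, ReSN is an exactly solvable problem. Its solution shrinks the popularity component up to a threshold determined by user activity, and centers it afterwards. A data-aligned probe moves that threshold. The results also suggest reporting exposure separately for heavy and light users.

Our exact solution covers the full, unweighted squared loss with identity activation. Negative sampling and nonlinear links change the objective. We ran no experiments, and we make no claim about which regime produced the benchmark results of [1].

## A Theoretical Analysis

Throughout, put
$$T=S-\lambda_dI,\qquad A=(T+bb^\top)/\kappa,\qquad \tilde G(X)=\langle A,X_1\rangle+\langle T,X_2\rangle .$$
On the feasible set of (1), $\tilde G$ differs from $G$ by a constant. The $d$-th eigenvalue of $T$ is zero, $Tv=0$, and $b^\top v=\|v\|^2$.

### A.1 Proof of Theorem 1

There are four parts. We 1) reduce the objective to flags, 2) describe locally optimal flags, 3) build a certificate, and 4) deduce the theorem.

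**Part 1: reduction to flags.** Let $M$ be feasible and put $x=M^\top e/\|M^\top e\|$. Since $x$ lies in the row space of $M$, there is a flag with $P_1=xx^\top$ and $MP_3=0$. Call it a flag of $M$.

We have $R(M)=\|MP_1\|_F^2$ and $e^\top MP_2=0$. The latter gives $\langle Y,MP_2\rangle=\langle C,MP_2\rangle$. Completing squares yields
$$F(M)=\|Y\|_F^2-G(P)+\kappa\|(M-M(P))P_1\|_F^2+\|(M-M(P))P_2\|_F^2.\tag{3}$$

Conversely, take any flag and let $M_t=M(P)+t\,ex^\top$. Then $M_t^\top e=(b^\top x/\kappa+t)x$. So for all but one $t$, the matrix $M_t$ is feasible and $F(M_t)=\|Y\|_F^2-G(P)+\kappa t^2$.

Flags form a compact set. Hence $F^*=\|Y\|_F^2-\max_PG(P)$, and the solutions are exactly the matrices $M(P)$ for maximizing flags. Moreover, $M(P)$ is feasible if and only if $b^\top x\ne0$.

**Part 2: locally optimal flags.** Assume $v\ne0$, and let $P$ be a local maximizer of $\tilde G$ over flags.

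With $x$ fixed, $P_2$ locally maximizes $\langle T,P_2\rangle$. Its range is therefore invariant under the compression of $T$ to $x^\perp$. It carries the top $d-1$ eigenvalues of that compression, since otherwise a rotation of two eigenvectors would increase the objective. Cauchy interlacing gives
$$P_2TP_3=0,\qquad P_2TP_2\succeq0,\qquad P_3TP_3\preceq0.\tag{4}$$
Rotating the whole flag in the plane of $x$ and $y\perp x$ gives the first-order condition
$$y^\top Ax=x^\top TP_2y\qquad(y\perp x).\tag{5}$$

*Claim 1: $b^\top x\ne0$.* Suppose $b^\top x=0$. Apply (5) to the ranges of $P_2$ and $P_3$. Since $\kappa\ne1$, we get $Tx=sx$ for some $s$, so $T$ commutes with each $P_i$. A rotation by angle $t$ toward a unit vector $y$ then changes $\kappa\tilde G$ by $\sin^2t$ times
$$\begin{cases}(b^\top y)^2-\beta(y^\top Ty-s),& y\in\operatorname{range}P_2,\\ (b^\top y)^2+(y^\top Ty-s),& y\in\operatorname{range}P_3.\end{cases}$$
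Both expressions must be nonpositive. So $T\succeq sI$ on the range of $P_2$ and $T\preceq sI$ on the range of $P_3$. This makes $s$ the $d$-th eigenvalue of $T$, so $s=0$.

The vectors $P_2v$ and $P_3v$ lie in $\ker T$, so the same inequalities force $b^\top P_2v=b^\top P_3v=0$. Also $b^\top P_1v=0$. Thus $\|v\|^2=b^\top v=0$, a contradiction.

*Claim 2: $v^\top x\ne0$.* Suppose $v^\top x=0$. Taking $y=v$ in (5) gives
$$x^\top TP_2v=\|v\|^2\,b^\top x/\kappa\ne0.\tag{6}$$
Hence $P_2v$ is neither $0$ nor $v$. By (4) and $Tv=0$, the plane spanned by $P_2v$ and $P_3v$ lies in the kernel of the compression of $T$ to $x^\perp$. Rotating the flag in this plane preserves both $x$ and $\tilde G$. Small rotations therefore give local maximizers, and these also satisfy (6).

Let $v/\|v\|$ and $u$ be an orthonormal basis of the plane. The range of the rotated $P_2$ meets the plane in the span of $\cos\phi\,v/\|v\|+\sin\phi\,u$. The left side of (6) then equals $\|v\|\cos\phi\sin\phi\;x^\top Tu$. This cannot be a nonzero constant on an interval of $\phi$, a contradiction.

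**Part 3: the certificate.** For any splitting $T=T_+-T_-$ with $T_\pm\succeq0$, put $E=A-T_+$. Using $X_1+X_2+X_3=I$,
$$\tilde G(X)=\operatorname{tr}T_++\langle E,X_1\rangle-\langle T_-,X_2\rangle-\langle T_+,X_3\rangle.\tag{7}$$
Moreover $\kappa E=bb^\top-\beta T_+-T_-\preceq bb^\top$. So *$E$ has at most one positive eigenvalue*, counted with multiplicity.

For the flag of Part 2, let $\Pi=I-vx^\top/(v^\top x)$. This is the projection onto $x^\perp$ along $v$. Choose
$$T_+=\Pi^\top P_2TP_2\Pi,\qquad T_-=-\Pi^\top P_3TP_3\Pi .$$
Since $Tv=0$, we have $T=\Pi^\top T\Pi$. By (4), this choice is a splitting, and it satisfies
$$T_+P_3=0,\qquad T_-P_2=0,\qquad T_\pm v=0.$$

The last two inner products in (7) are nonnegative on flags and vanish at $P$, so their derivatives vanish there. Hence $x$ is a critical point of $x^\top Ex$ on the sphere, and $Ex=\rho x$ for some $\rho$. Multiplying by $v^\top$ gives
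$$\kappa\rho=\|v\|^2\,\frac{b^\top x}{v^\top x}.$$

*Case $(b^\top x)(v^\top x)>0$.* Then $\rho>0$, so $\rho$ is the simple top eigenvalue of $E$. By (7), every feasible $X$ in (1) satisfies
$$\tilde G(X)\le\operatorname{tr}T_++\rho=\tilde G(P).$$

*Case $(b^\top x)(v^\top x)<0$.* The reflection $Q=I-2vv^\top/\|v\|^2$ commutes with $T$, and $b^\top Qx=b^\top x-2v^\top x$. Thus $|b^\top Qx|>|b^\top x|$, and the flag $QPQ$ has strictly larger $\tilde G$.

**Part 4: conclusion.** If $v\neq0$, a maximizing flag must fall in the first case. We obtain a splitting and a number $\rho$ with
$$\rho\ge0,\qquad E\preceq\rho I,\qquad \operatorname{tr}T_++\rho=\max_P\tilde G(P).\tag{8}$$

If $v=0$, keep $T$ fixed and replace $b$ by $b+tu$, where $0\ne u\in\ker T$. Parts 2 and 3 depend only on $(T,b)$, so (8) holds for each $t\neq0$. Its last equation bounds $T_+$ and $\rho$. A subsequential limit as $t\to0$ gives (8) for $b$ itself.

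In either case, put $K_1=\rho I-E$, $K_2=T_-$ and $K_3=T_+$. These matrices are positive semidefinite, and (7) becomes
$$\max_PG(P)-G(X)=\sum_{i=1}^3\langle K_i,X_i\rangle\ge0.\tag{9}$$
Together with Part 1, this proves (a).

For (b), feasibility follows from Claim 1. Since $\ker K_1=\operatorname{span}(x)$, equation (9) forces $X_1=P_1$ at every optimizer. It then places the range of $X_2$ in $x^\perp\cap\ker T_-$. Any $y$ in that space has $T_\pm P_3y=0$, so $P_3y\in\ker T\cap x^\perp$. If $\lambda_d$ is simple, this intersection is zero by Claim 2. Then $X_2\preceq P_2$, and equality of traces gives $X_2=P_2$.

For (c), we have $\operatorname{rank}C\le d-1$. For each $x$, the best choices of $P_2$ are therefore those with $CP_3=0$. They give
$$G=\operatorname{tr}S+x^\top(bb^\top-\beta S)x/\kappa,\qquad M(P)=C+(Y/\kappa-C)xx^\top.\qquad∎$$

### A.2 Proof of Theorem 2

**Part 1: $M=UV^\top$ has rank $d$.** Suppose not. Then $U$ or $V$ has a nontrivial kernel. Say $Uz=0$ with $z\ne0$; the other case is symmetric.

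For all small $y$, the pair $(U,V+yz^\top)$ has the same product and is also a local minimizer. Stationarity in $U$ gives $\nabla F(M)(V+yz^\top)=0$ for all such $y$. Hence $\nabla F(M)=0$, where the gradient is taken over all $n\times m$ matrices.

The regularizer is constant along directions $N$ with $e^\top N=0$ and $Nx=0$. Therefore $J(M-Y)(I-P_1)=0$, that is,
$$M(I-P_1)=C(I-P_1).$$
The left side has rank $\operatorname{rank}M-1\le d-2$. The right side has rank at least $d-1$. This is a contradiction.

**Part 2: passing to flags.** Any rank-$d$ matrix $M'$ near $M$ has a factorization near $(U,V)$. To see this, project the columns of $V$ onto the row space of $M'$ to obtain $V'$, and put $U'=M'V'(V'^\top V')^{-1}$. So $M$ is a local minimizer among rank-$d$ matrices.

Let $P$ be its flag. Moving $M$ slightly toward $M(P)$ lowers (3) unless $M=M(P)$. Comparing with $M(P')$ for nearby flags $P'$ then shows that $P$ locally maximizes $G$.

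Since $g$ is a nonzero multiple of $x$, Claims 1 and 2 give $\chi\ne0$. The two cases in Part 3 of A.1 give the remaining assertions. In the negative case, $M(QPQ)$ is feasible and its row space lies in the range of $QV$, so refitting $U$ reaches it. ∎

### A.3 Proof of Theorem 3

Rescale so that $\sigma_1=1$. By (3) and (9), there is a flag $P$ with
$$\|M-M(P)\|_F\le\sqrt\gamma,\qquad \sum_is_i\le\gamma,\quad\text{where } s_i=\langle K_i,P_i\rangle .$$
It suffices to prove the bounds for $M(P)$ without their final additive $\sqrt\gamma$. Let $w_i=\|P_iq_1\|^2$, so that $w_1+w_2+w_3=1$.

**Part 1: upper bound.** We have $p_1^\top Y=q_1^\top$ and $p_1^\top C=\sin^2\theta\,q_1^\top-\cos\theta\,b_\perp^\top$. The component of $P_2q_1$ orthogonal to $q_1$ has norm $\sqrt{w_2(1-w_2)}$. Thus, for every flag,
$$\tau(M(P))\le\frac{w_1}\kappa+w_2\sin^2\theta+\varepsilon\sqrt{w_2(1-w_2)}\le h+\frac\varepsilon2.\tag{10}$$

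**Part 2: lower bound.** Note that $\tau(M(P))=q_1^\top Y^\top M(P)q_1$. Substituting $A=T_++\rho I-K_1$ and $T=T_+-K_2$ gives
$$Y^\top M(P)=T_++\rho P_1+\lambda_d(P_1/\kappa+P_2)-\sum_iK_iP_i.\tag{11}$$

Let $P^*$ be an optimal flag. By (9), $K_iP_i^*=0$ for each $i$, so $Ex^*=\rho x^*$ and $\rho\le\|b\|^2\le1$. Since $E\preceq\rho I$ and $E$ has at most one positive eigenvalue, we get $E\preceq\rho P_1^*$. Hence $T_++\rho P_1^*$ dominates both $A$ and $T$. Evaluating at $q_1$,
$$q_1^\top(T_++\rho P_1^*)q_1\ge\max\{(1-\lambda_d)/\kappa,\ \sin^2\theta-\lambda_d\}\ge h-\lambda_d.\tag{12}$$

Two error terms remain.

First, $K_1\succeq\rho(I-P_1^*)$ gives $s_1\ge\rho\|P_1-P_1^*\|_2^2$. Hence $\rho\|P_1-P_1^*\|_2\le\sqrt\gamma$.

Second, (10) and (11) at $P^*$, together with (2), give $q_1^\top T_+q_1\le5/4$. Since $\rho\le1$, $q_1^\top Aq_1\ge0$ and $q_1^\top Tq_1\ge-1$, it follows that $q_1^\top K_iq_1\le9/4$ for each $i$. By Cauchy–Schwarz,
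$$\sum_i|q_1^\top K_iP_iq_1|\le\tfrac32\sum_i\sqrt{s_iw_i}\le\tfrac32\sqrt\gamma .$$

Combining these estimates with (11) and (12) gives
$$\tau(M(P))\ge h-\lambda_d-\tfrac52\sqrt\gamma\ge h-\eta .$$
This proves (a).

**Part 3: the switch.** Put $\xi=\sqrt{1-w_1}$ if $\beta<\beta^*$, and $\xi=\sqrt{1-w_2}$ if $\beta>\beta^*$. In both cases (10) gives $\tau(M(P))\le h-\Delta\xi^2+\varepsilon\xi$. By Part 2, $\Delta\xi^2\le\eta+\varepsilon\xi$, so
$$\xi\le\varepsilon/\Delta+\sqrt{\eta/\Delta}.$$

Now use the identities
$$M(P)-Y/\kappa=(J-I/\kappa)YP_2-YP_3/\kappa,$$
$$M(P)-C=(I/\kappa-J)YP_1-JYP_3 .$$
Each factor multiplying $YP_i$ has norm at most one. Also $\|YP_iq_1\|\le\sqrt{w_i}$ and $\|YP_i\|_2\le\sqrt{w_i}+\sigma_2$. In each case the two relevant values of $\sqrt{w_i}$ sum to at most $\sqrt2\,\xi$. This proves (b). ∎

### A.4 Proof of Theorem 4

Whenever $R$ is defined,
$$R(M)=\|Mx\|^2\ge(e^\top Mx)^2=\|M^\top e\|^2\ge\Omega(M),$$
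and $\Omega$ is invariant under shifts.

For the reverse bound, let $M_0=M(I-oo^\top)$ and $w=M_0^\top e$. For $t\ne0$ put
$$M_t=M_0+(te-t^{-1}JM_0w)\,o^\top .$$
This is a shift of $M$, of rank at most $\operatorname{rank}M+1$. Since $M_0o=0$ and $o^\top w=0$, we have $M_t^\top e=w+to$ and $JM_t(w+to)=0$. Therefore $R(M_t)=\|w+to\|^2=\Omega(M)+t^2$. Letting $t\to0$ proves both assertions. ∎

### A.5 Proofs for the Case Studies

**Proof of Proposition 2.** Start with 96 users having these rows:

| Row | 110 | 101 | 011 | 100 | 010 | 001 | 000 |
|---|---|---|---|---|---|---|---|
| Count | 4 | 11 | 11 | 9 | 9 | 26 | 26 |

Use the orthonormal basis $f_1=(1,1,2)/\sqrt6$, $f_2=(1,-1,0)/\sqrt2$, $f_3=(-1,-1,1)/\sqrt3$. Then $b=6f_1$ and
$$S=\begin{pmatrix}18&-2&-1\\-2&18&-1\\-1&-1&24\end{pmatrix}=20I+T,\qquad T=\sqrt{18}\,(f_1f_3^\top+f_3f_1^\top).$$
Writing $P_2=zz^\top$, we have $2\tilde G=36(f_1^\top x)^2+x^\top Tx+2z^\top Tz$. We need three evaluations.

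- If $x\perp f_1$, then $2\tilde G\le2\sqrt{18}$.
- If $x\perp f_2$, the compression of $T$ to $x^\perp$ has eigenvalues $0$ and $-x^\top Tx$. Hence $2\tilde G\le36(f_1^\top x)^2+|x^\top Tx|\le18+\sqrt{342}<36.5$.
- Let $s=\sqrt{18}/36$ and $c=\sqrt{1-s^2}$. The two flags with $x=cf_1\pm sf_2$ and $z=(sf_1\mp cf_2+f_3)/\sqrt2$ have $2\tilde G=36.5$.

Thus each of the regions $\pm(f_1^\top x)(f_2^\top x)\ge0$ attains its maximum in its interior.

We now perturb the data so that $v\ne0$. Repeat every row $N$ times, and replace one pair of rows $100,001$ by $101,000$. After division by $N$, the matrix $bb^\top$ is unchanged and $S$ becomes $S+tD$. Here $t=1/N$, and $D$ has ones in positions $(1,3)$ and $(3,1)$ and zeros elsewhere.

Let $f_2(t)$ be the middle unit eigenvector of $S+tD$. Differentiating its eigenvalue equation and multiplying by $f_3^\top$ gives
$$\sqrt{18}\,f_1^\top f_2'(0)=-f_3^\top Df_2=-1/\sqrt6 .$$
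So $v\ne0$ for large $N$. By continuity, the two regions defined using $f_2(t)$ still have interior maximizers. One of these flags, $P$, has $(b^\top x)(v^\top x)<0$.

Since $S\succ0$ and $b^\top x\ne0$, the matrix $M(P)$ is feasible and has rank 2. Nearby feasible matrices have nearby flags, so (3) makes $M(P)$ a local minimizer. By Theorem 2 it is not global. ∎

**Proof of Proposition 3.** An $n\times n$ matrix with independent centered entries bounded by one has spectral norm $O(\sqrt n)$ with probability tending to one [15, Theorem 4.4.5]. Apply this to $Y-a\pi^\top$. It follows that $\sigma_1=\Theta(n)$, that $\sigma_2=O(\sqrt n)$, and that $p_1=Yq_1/\sigma_1$ is within $O(n^{-1/2})$ of $a/\|a\|$.

The entries of $a$ have mean $1/3$ and variance $1/9$. Hence $\beta^*\to1$, and $\Delta$ stays bounded away from zero. By (2) and Theorem 3(b), $\|M-N\|_2=O(\sqrt n)$, where
$$N=a\pi^\top/\kappa\quad(\beta<1),\qquad N=(a-\tfrac13\mathbf 1)\pi^\top\quad(\beta>1).$$
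Since $M-N$ has rank at most $d+1$, we get $\|M-N\|_F^2=O(dn)$.

In each row of $N$, the scores of the two item classes differ by at least a constant $c>0$. Popular items score higher, except for light users when $\beta>1$. Only $O(dn)$ entries of $M$ differ from those of $N$ by $c/2$ or more.

In each list, pair every item from the lower-scoring class with a distinct omitted item from the higher-scoring class. This is possible because each class has at least $m/5$ items. Every pair contains one of the exceptional entries. Hence only $O(dn)$ of the $n^2/5$ slots go to the lower-scoring class, which gives the table. ∎
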